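# TEST ERROR GUARANTEES FOR BATCH-NORMALIZED RELU NETWORKS: MINIBATCH STATISTICS, DEPTH, AND THE GLOBAL MARGIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We bound the test error of batch-normalized ReLU networks of any fixed depth, with all layers trained and gradients taken through the minibatch statistics. If the initial features have margin $\gamma$ and nondegenerate normalization factors, then $t$ steps of SGD give test error $O(1/(\gamma^2t))$, and GD on $n$ examples gives $\widetilde O(1/(\gamma^2n))$. The batch size need only be $\widetilde O(\gamma^{-2})$, and so does the width when the hidden weights have unit initial variance. We give matching lower bounds, up to logarithms, on the sample size and the batch size. For two-layer networks of exponential width with smaller initial Batch Norm scales, the same algorithms compete with the best margin of *any* two-layer network. In particular, plain SGD learns every parity of even degree $r$ in dimension $d$ to error $\widetilde O(r^3d/t)$.

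## 1 INTRODUCTION

Batch Norm (BN) (Ioffe & Szegedy, 2015) is used in deep networks, with statistics estimated on minibatches. The available test error theory covers a much narrower setting.

The closest work is the manuscript *Test Error Guarantees for Batch-Normalized Shallow ReLU Networks Trained with Gradient Descent*, cited here as [S]. It treats one hidden layer, normalized with the statistics of the whole dataset. Its SGD bound is $O(\epsilon_N^4/(\gamma^2t))$, where $\gamma$ is a margin near initialization and $\epsilon_N$ bounds the reciprocals of the initial normalization factors. Its GD proof ends with a bound of order $1/(\gamma\sqrt n)$. Minibatch statistics, more layers, and feature learning are left open. This paper sharpens both rates and gives guarantees in all three directions.

### 1.1 CONTRIBUTIONS

1. **SGD with minibatch statistics at any depth (Theorem 2.1).** With $L$ hidden layers, the test error is $(C\kappa)^{2L}/(\gamma^2t)$ plus a confidence term, where $\kappa$ is a scale-free version of $\epsilon_N$. In the setting of [S], this replaces $\epsilon_N^4$ by $\max\{1,\epsilon_N^2/d\}$. The gain is $\Omega(d^2)$ whenever the BN constant $\epsilon$ is at most $1/d$. The learning rate does not depend on $\gamma$.

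2. **A fast rate for GD and multi-pass SGD (Theorem 2.2).** Reusing $n$ examples costs only an additional $\widetilde O(1/(\gamma^2n))$.

3. **The global margin (Theorem 2.3).** For $L=1$ and exponential width, initializing the BN scales at $m^{-1/2}$ lets us replace the initial margin by the best margin of any network. This needs neither a displacement condition on the reference network nor the parameter $\epsilon_N$. On the dyadic dataset of [S], the bound falls from $\Omega(4^d/t)$ to $\widetilde O(d^3/t)$.

4. **Lower bounds (Proposition 2.4).** No learner improves on the rate $1/(\gamma^2n)$ in general. Prediction with minibatch statistics can require batches of size $\Omega(\gamma^{-2})$.

### 1.2 RELATED WORK

**Normalized networks.** Arora et al. (2019) prove convergence to stationary points, and Dukler et al. (2020) bound the training error under weight normalization. Ma & Ying (2021) derive a mean-field description of two-layer BN networks. From [S] we take the margin on normalized features, and the strategy of trapping the inner weights where the normalization factors cannot collapse.

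**Margins near initialization.** Our first argument descends from the perceptron proof (Novikoff, 1962), as adapted to networks by Ji & Telgarsky (2020) and Telgarsky (2022). The martingale passage from loss derivatives to test error also follows those works. Without normalization, rates $\widetilde O(1/(\gamma^2n))$ appear in Telgarsky (2022) for shallow gradient flow, and in Li et al. (2025) for deep networks of width $\widetilde\Omega(L^{16}\gamma^{-8})$. Those results use tangent kernel margins, so their widths are not directly comparable with ours. They also involve no coupling between examples.

**Global margins.** Wei et al. (2019) reach the global margin with noise and infinite width. Chizat & Bach (2020) do so at infinite width under convergence assumptions. Telgarsky (2022) treats exponential width for a gradient flow whose neurons are forbidden to rotate, and asymptotically in time. Theorem 2.3 needs no such constraint and takes polynomially many discrete steps.

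Its proof uses the Winnow potential (Littlestone, 1988). Gradient descent on a product parametrization is known to imitate multiplicative updates (Amid & Warmuth, 2020; Woodworth et al., 2020), and Chizat (2022) exploits masses that change faster than positions. What we show is that BN produces this separation of speeds under a single learning rate. For comparison, Kou et al. (2024) learn parities of degree $r$ with sign SGD from $\widetilde O(d^{r-1})$ examples, using far narrower networks.

### 1.3 NOTATION

**Data and norms.** Examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ have law $\mathcal D$, and $\|x-\mathbb Ex\|\le1$. BN ignores translations, so we take $\mathbb Ex=0$ and put $\Sigma=\mathbb Exx^\top$. All inputs below lie in the support of $\mathcal D$. Vectors and parameter tuples carry the Euclidean norm, and matrices the operator norm. We fix $\delta\in(0,1/2)$. The letter $C$ denotes absolute constants, taken large enough when they occur in hypotheses.

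**Architecture and initialization.** Fix $\epsilon\ge0$. For a probability measure $P$ on inputs and a real function $\psi$, let
$$N_P(\psi)=\sqrt{\operatorname{Var}_P\psi+\epsilon},\qquad \mathrm{BN}_P\psi=\frac{\psi-\mathbb E_P\psi}{N_P(\psi)}.$$
The network has $L$ hidden layers of width $m$. Starting from $h^0(x)=x$, it computes
$$\psi^l_j=\langle v^l_j,h^{l-1}\rangle,\quad z^l_j=\mathrm{BN}_P\psi^l_j,\quad h^l_j=\sigma(c^l_jz^l_j),\quad f(x;W,P)=\langle a,h^L(x)\rangle .$$
Here $\sigma$ is the ReLU, $V^l$ has rows $v_j^l$, and $W=(a,\theta)$ with $\theta=(V^l,c^l)_{l\le L}$. Quotients with a zero denominator are set to zero; none occurs on the events we use.

Unless stated otherwise, initially $c^l=\mathbf 1$, the entries of $V^l$ are independent $\mathcal N(0,s_l^2)$, and independently $a_0\sim\mathcal N(0,\alpha^2I/m)$ with $\alpha\in[0,1]$.

**SGD and GD.** Let $\ell(p)=\ln(1+e^{-p})$, and let $\operatorname{avg}_k$ denote the average over a batch $S_k$ of $B$ examples. The update is
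$$W_{k+1}=W_k-\eta\operatorname{avg}_k\partial_W\ell\big(yf(x;W_k,P_k)\big).$$
Derivatives are those of backpropagation, pass through all means and variances, and use a fixed $\sigma'(0)\in[0,1]$.

- In *one-pass* training, each $S_k$ is a fresh i.i.d. sample. In *multi-pass* training, the $S_k$ are independent uniformly random $B$-subsets of one i.i.d. sample of size $n$. GD is the case $B=n$.
- With *exact statistics*, $P_k=\mathcal D$. With *minibatch statistics*, $P_k$ is the empirical measure of $S_k$.

The SGD setting of [S] has $L=B=\alpha=1$, $s_1=d^{-1/2}$, exact statistics, and $\mathcal D$ uniform on a dataset.

We bound the error under both choices of test-time statistics at once:
$$\mathcal E=\frac1t\sum_{k<t}\Pr_{(x,y)\sim\mathcal D}\big[yf(x;W_k,\mathcal D)\le0\ \text{ or }\ yf(x;W_k,P_k)\le0\big].$$
This also bounds the error of the best iterate. For examples in $S_k$, write $p=yf(x;W_k,P_k)$ and $g=|\ell'(p)|=1/(1+e^p)$. Finally, put $\bar g_k=\operatorname{avg}_kg$ and $G_k=\sum_{i<k}\bar g_i$.

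### 1.4 MARGINS FOR BATCH-NORMALIZED NETWORKS

Let $b_1=1$ and $b_l=\sqrt m$ for $l\ge2$. Let $\phi(x)$ be $h^L(x)$ computed with $\theta_0$ and exact statistics.

**Assumption 1.1.** For some $\epsilon_N,\kappa\ge1$, with probability at least $1-\delta$ the initial network with exact statistics satisfies
$$N_{\mathcal D}(\psi^l_j)\ge\nu_l:=b_l\max\{1/\epsilon_N,\ s_l/\kappa\}\qquad\text{for all }j,l.\tag{1}$$

For $L=1$ and $s_1=d^{-1/2}$, this is Assumption 1.1 of [S], with $\kappa=\max\{1,\epsilon_N/\sqrt d\}$. If in addition $\epsilon\le1/d$, then $\mathbb E N_{\mathcal D}(\psi_j^1)^2\le2/d$, which forces $\epsilon_N\ge\sqrt d/2$. Hence $\epsilon_N^4/\kappa^2\ge d^2/16$.

**Assumption 1.2 (initial margin).** For some $\gamma\in(0,1]$, with probability at least $1-\delta$ over $\theta_0$ there is a unit vector $u$ such that
$$\Pr_{\mathcal D}\big[y\langle u,\phi(x)\rangle<\gamma\sqrt m\big]\le\delta/(tB).$$

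The margin assumption of [S], in the form used in its equation (28), implies this one with $\gamma/2$. Indeed, in its notation and width range, Cauchy–Schwarz gives $\gamma_c\sqrt m\le2(2\epsilon_N+\gamma\sqrt m/32)$, so $\gamma_c\le\gamma/8$. Returning its reference rows to their initial values then costs at most $\gamma/32$.

The next margin is the first one that [S] writes down, before replacing it by a linearized version.

**Assumption 1.3 (global margin).** We have $L=1$ and $\Sigma\succeq\lambda I$ with $\lambda>0$. Some network $W^*=(a^*,V^*,c^*)$ of width $J$, with unit rows $v_i^*$, satisfies
$$yf(x;W^*,\mathcal D)\ge\gamma_*\|a^*\|\|c^*\|>0\quad\text{almost surely}.$$

When $\epsilon=0$, unit rows are no restriction. Put $\rho_*=\sup_x\|\Sigma^{-1/2}x\|$. Then $1\le\rho_*\le\lambda^{-1/2}$ and $\gamma_*\le1$. Call the inputs *$\varsigma$-subgaussian* if $\mathbb E\exp(\langle w,x\rangle^2/\varsigma^2)\le2$ whenever $w^\top\Sigma w\le1$. This forces $\varsigma\ge1$.

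The two margins can be far apart.

**Proposition 1.4.** Let $L=1$ and $\epsilon=0$, and let $\gamma_0=\max_{\|u\|\le1}\min_{(x,y)}y\langle u,\phi(x)\rangle/\sqrt m$.

1. *Dyadic data.* If $\mathcal D$ is uniform on $\{\pm(2^{-i}e_i,1):i\le d\}$, we may take $\gamma_*=1/2$, $J=2$, $\rho_*^2=d$ and $\lambda=4^{-d}/d$. But $\gamma_0\le2^{1-d}\epsilon_N$ whenever (1) holds and the initial rows have norm at most $2$.
2. *Parities.* Let $x$ be uniform on $\{\pm d^{-1/2}\}^d$ and $y=\prod_{i\in I}\operatorname{sgn}x_i$, where $|I|=r\ge2$ is even. We may take $\gamma_*=1/(3r)$, $J=2^r$, $\varsigma=2$ and $\lambda=1/d$. But the average of $\gamma_0^2$ over $I$ is at most $1/\binom dr$.

## 2 FORMAL STATEMENTS AND PROOF SKETCHES

Let $\Lambda=\ln(10LmdBt/\delta)$.

**Theorem 2.1 (SGD).** Suppose Assumptions 1.1 and 1.2 hold, and
$$m\ge(C\kappa)^{5L-2}\big(\alpha\epsilon_N^2+\epsilon_N^{4/3}\big)\frac{\Lambda^2}{\gamma^2},\qquad \eta=\frac{4\Lambda}{(6\kappa)^Lm}.\tag{2}$$
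Use exact statistics with any $B\ge1$, or minibatch statistics with
$$B\ge(C\kappa)^{8L-2}\Lambda^5/\gamma^2.\tag{3}$$
Then, with probability at least $1-7\delta$, one-pass training satisfies
$$\mathcal E\le\frac{(C\kappa)^{2L}}{\gamma^2t}+\frac{C\ln(1/\delta)}t .$$

**Theorem 2.2 (GD and multi-pass SGD).** Under the same hypotheses, with probability at least $1-7\delta$, multi-pass training satisfies
$$\mathcal E\le\frac{(C\kappa)^{2L}}{\gamma^2t}+\frac{C\ln(1/\delta)}t+\frac{(C\kappa)^{4L}\Lambda^2\ln^3(2n)}{\gamma^2n}.$$

Three cases of the width condition (2) deserve mention.

- **The setting of [S].** The width is $C\kappa^3\epsilon_N^2\Lambda^2/\gamma^2$. For bounded $\kappa$, this saves a factor $\epsilon_N$ over the width stated there, up to logarithms. Also $\kappa^3\epsilon_N^2\le\epsilon_N^5$ always, whereas the radius range in Lemma D.3 of [S] is nonempty only for $m=\Omega(\epsilon_N^6/\gamma^2)$.
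- **Width-independent variances.** For fixed $L$ and $\kappa$, the width is $\widetilde O(\gamma^{-2})$ if all $s_l=1$, and $\widetilde O(d\gamma^{-2})$ if all $s_l=d^{-1/2}$.
- **Fan-in variances.** Let $s_1=d^{-1/2}$, $s_l=m^{-1/2}$ for $l\ge2$, and $\epsilon\in(0,1]$. Assumption 1.1 then holds for all data, with $\kappa=\epsilon^{-1/2}$ and $\epsilon_N=\sqrt{m/\epsilon}$. For fixed $L,\epsilon$ and a zero initial output layer, width $\widetilde O(\gamma^{-6})$ suffices.

The proofs have three steps.

1. We measure a perturbation both at one input and in $L_2(P)$. In this norm BN is Lipschitz with no dependence on $B$, which controls the coupling between examples.
2. Minibatch statistics move the feature vector by $\widetilde O(\sqrt{m/B})$, which could in principle destroy a normalization factor in the next layer. However, this error is independent of the next Gaussian matrix, so each neuron receives only a small part of it.
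3. A perceptron argument on $a-a_0$ bounds $G_t$, which in turn traps $\theta$. The trained network then stays within $1$ of the linear predictor $\langle a,\phi\rangle$, to which fast generalization bounds apply.

We now turn to the global margin.

**Theorem 2.3 (global margin).** Suppose Assumption 1.3 holds. Initialize $a$ and $V$ as in [S], so $\alpha=1$ and $s_1=d^{-1/2}$, but take $c=m^{-1/2}\mathbf 1$. Let
$$Q=d\ln\frac2{\gamma_*\lambda}+\ln\ln\frac{3Jt}\delta,\qquad m\ge e^{CQ}.$$
Each statement below holds with probability at least $1-5\delta$.

1. Let $\varrho=\rho_*$, or let $\varrho^2=\varsigma^2\ln(4JBt/\delta)$ for $\varsigma$-subgaussian inputs. One-pass SGD with exact statistics, any $B\ge1$, and $\eta=\gamma_*/(16\varrho^2)$ satisfies
$$\mathcal E\le\frac{C\varrho^2Q}{\gamma_*^2t}+\frac{C\ln(1/\delta)}t.$$
2. Use minibatch statistics with $B\ge C\rho_*^6Q^2\ln^3(2t/\delta)/\gamma_*^2$ and $\eta=\gamma_*/(16\rho_*^2Q)$. Multi-pass training, including GD, satisfies
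$$\mathcal E\le\frac{C\rho_*^2Q^2}{\gamma_*^2}\Big(\frac1t+\frac{\ln^2(2t)\ln^3(2n)}n\Big)+C\ln\frac1\delta\,\Big(\frac1t+\frac1n\Big).$$
For one-pass training, the terms containing $n$ are absent.

By Proposition 1.4, part 1 gives $\widetilde O(d^3/t)$ on the dyadic data and $\widetilde O(r^3d/t)$ on parities, with one example per step.

The mechanism is feature selection through the outer and BN parameters. The quantities $c_j\pm a_j$ receive multiplicative updates. The mass near some reference neuron therefore grows exponentially in $G_k$, faster than the total mass can grow, and this bounds $G_k$. Meanwhile, BN makes the speed of a row proportional to $|a_jc_j|$. Many neurons share the mass near each reference row, so none of them moves far.

**Proposition 2.4 (lower bounds).** Let $L=1$ and $s_1^2=\epsilon=1/d$, so that (1) holds with $\kappa=1$ and $\epsilon_N=\sqrt d$. The distributions below satisfy Assumption 1.2 for all sufficiently large $m$.

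1. Let $n\ge d\ge2$ and $\gamma=1/(5\sqrt d)$. For every learner using $n$ examples, even one that knows the input marginal, some distribution forces test error at least $1/(800\gamma^2n)$ with probability at least $1/15$.
2. Let $d=1$, $\gamma\le1/10$ and $B\le1/(100\gamma^2)$. For some distribution, with probability at least $1/12$ over a minibatch measure $P$, every $W$ has $\Pr[yf(x;W,P)\le0]\ge1/4$.

Thus Theorem 2.1 with $L=B=\kappa=1$ is tight up to constants. For bounded $\kappa$ and $L=1$, Theorem 2.2 and condition (3) are tight up to logarithms.

## 3 CONCLUSION AND OPEN PROBLEMS

**Width and depth.** The width in Theorem 2.3 is exponential, so that result bounds samples and steps but not running time. Theorems 2.1 and 2.2 have constants exponential in $L$. They also do not cover deep fan-in initialization with $\alpha=1$. Which of these restrictions can be removed?

**Small batches.** Proposition 2.4 concerns prediction with minibatch statistics. Can training succeed with $B\ll\gamma^{-2}$ if exact statistics are supplied at test time?

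## A NORMALIZATION FACTORS

Fix an input $x$, a measure $P$, and $\rho\ge1$. For scalar or vector functions, define
$$\|\psi\|_*^2=\|\psi(x)\|^2+\rho^2\,\mathbb E_P\|\psi\|^2 .$$
We repeatedly use $\mathbb E_P(\mathrm{BN}_P\psi)^2\le1$ and $\|1\|_*\le\sqrt2\rho$.

**Lemma A.1.**

1. We have $|N_P(\psi')-N_P(\psi)|\le\|\psi'-\psi\|_*/\rho$. If $|\mathrm{BN}_P\psi(x)|\le3\rho$, then
$$\|\mathrm{BN}_P\psi'-\mathrm{BN}_P\psi\|_*\le6\|\psi'-\psi\|_*/N_P(\psi'),$$
and the differential of $\mathrm{BN}_P$ at $\psi$ has norm at most $6/N_P(\psi)$.
2. Let $z=\mathrm{BN}_{\mathcal D}\psi$ satisfy $|z(x)|\le\rho$ and
$$|\mathbb E_Pz|\le\Delta,\qquad|\mathbb E_Pz^2-\mathbb E_{\mathcal D}z^2|\le\Delta\tag{4}$$
with $\Delta\le1/8$. Then $N_P(\psi)\ge\frac34N_{\mathcal D}(\psi)$, $|\mathrm{BN}_P\psi(x)|\le\frac32\rho$, and $\|\mathrm{BN}_P\psi-z\|_*\le6\rho\Delta$.

*Proof.* 1. The first claim is the triangle inequality for standard deviations. With $e=\psi'-\psi$,
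$$N_P(\psi')\,(\mathrm{BN}_P\psi'-\mathrm{BN}_P\psi)=e-\mathbb E_Pe-\big(N_P(\psi')-N_P(\psi)\big)\mathrm{BN}_P\psi .$$
The three terms have norms at most $\|e\|_*$, $\sqrt2\|e\|_*$ and $\sqrt{10}\|e\|_*$. Letting $e\to0$ gives the bound on the differential.

2. Let $r=N_P(\psi)/N_{\mathcal D}(\psi)$. Then $r^2=1+\operatorname{Var}_Pz-\operatorname{Var}_{\mathcal D}z$, so $|r-1|\le2\Delta\le1/4$. Also $z=r\,\mathrm{BN}_P\psi+\mathbb E_Pz$. This gives $|\mathrm{BN}_P\psi(x)|\le3\rho/2$, hence $\|\mathrm{BN}_P\psi\|_*\le2\rho$. Therefore $\|\mathrm{BN}_P\psi-z\|_*\le(4+\sqrt2)\rho\Delta$. ∎

Until the end of Appendix D, set
$$R=(6\kappa)^L,\quad\rho=2R\sqrt\Lambda,\quad H=4R\Lambda,\quad D=\frac\gamma{100H},\quad K=3400\rho\epsilon_N(200\kappa)^{L-1}.$$
Then (2) gives
$$\eta=\frac H{R^2m},\qquad\gamma^2m\ge20\alpha K^2H+40(KH)^{4/3}+576H^2.\tag{5}$$

A tilde marks quantities computed with $\theta_0$ and statistics $P$. Call the pair $(x,P)$ **good** if the following hold.

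- **(G1)** Inequality (1) holds, $\|a_0\|\le2\alpha$, and $\|V_0^l\|\le3s_l\sqrt m$ for $l\ge2$.
- **(G2)** $\|\phi(x)\|\le R\sqrt m$ and $|\langle a_0,\phi(x)\rangle|\le H$.
- **(G3)** $N_P(\tilde\psi^l_j)\ge\nu_l/2$ and $|\tilde z^l_j(x)|\le2\rho$ for all $j,l$.
- **(G4)** $\|\tilde h^L(x)-\phi(x)\|\le D\sqrt m$ and $|\langle a_0,\tilde h^L(x)-\phi(x)\rangle|\le1/4$.

**Lemma A.2.** If $(x,P)$ is good and $\|\theta-\theta_0\|\le1/K$, then the network with parameters $(a,\theta)$ and statistics $P$ satisfies
$$\|h^L(x)-\tilde h^L(x)\|\le1/10,\qquad\|\partial_\theta f(x;W,P)\|\le K\|a\|/10 .$$

*Proof.* Let $A_0=0$, and for $l\ge1$ let
$$A_l=340\rho\epsilon_N(200\kappa)^{l-1},\qquad M_l=7\rho\epsilon_N+4\kappa A_{l-1}.$$
Then $48M_l+4\rho\le A_l\le K/10$. We prove by induction on $l$ that
$$N_P(\psi^l_j)\ge\nu_l/4,\qquad|z^l_j(x)|\le3\rho,\qquad\|h^l-\tilde h^l\|_*\le A_l/K .$$

All scales satisfy $|c^l_j|\le2$, and $\|V^l\|\le3s_l\sqrt m+1/K\le4\kappa\nu_l$ for $l\ge2$. By induction and (G3), both $\|h^{l-1}\|_*$ and $\|\tilde h^{l-1}\|_*$ are at most $7\rho b_l\le7\rho\epsilon_N\nu_l$. Hence
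$$\|\psi^l-\tilde\psi^l\|_*=\|(V^l-V_0^l)\tilde h^{l-1}+V^l(h^{l-1}-\tilde h^{l-1})\|_*\le\nu_lM_l/K .$$
Lemma A.1 and (G3) now give $N_P(\psi^l_j)\ge\nu_l/4$ and $\|z^l-\tilde z^l\|_*\le24M_l/K\le1$. In particular $|z_j^l(x)|\le3\rho$. Since $\sigma$ is $1$-Lipschitz,
$$\|h^l-\tilde h^l\|_*\le2\|z^l-\tilde z^l\|_*+4\rho\|c^l-\mathbf 1\|\le A_l/K .$$

Finally, let dots denote chain-rule derivatives at $\theta$ in a unit direction. The same estimates, with the differential bound of Lemma A.1 and $|\sigma'|\le1$, give successively $\|\dot\psi^l\|_*\le\nu_lM_l$, $\|\dot z^l\|_*\le24M_l$ and $\|\dot h^l\|_*\le A_l$. ∎

## B GAUSSIAN CONCENTRATION

We use two standard facts. An $M$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Mr$ with probability at most $e^{-r^2/2}$. An $m\times m'$ standard Gaussian matrix has expected norm at most $\sqrt m+\sqrt{m'}$.

**Lemma B.1.** Let $(x,P)$ be independent of $W_0$. Suppose $P$ is either $\mathcal D$ or the empirical measure of $B$ i.i.d. inputs, where $B$ satisfies (3). The point $x$ may belong to that batch. Then the probability that (1) holds but $(x,P)$ is not good is at most $e^{-\Lambda}$.

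*Proof.* We discard six events, each of probability at most $e^{-2\Lambda}$. Note that $m\ge6\Lambda$ by (5).

**Weight norms.** Discard the event that a norm bound in (G1) fails or that $\|V^1\|>3s_1\sqrt{md}$. Its probability is at most $(L+1)e^{-m/2}$.

**Exact statistics.** In this proof, undecorated functions use $(\theta_0,\mathcal D)$, and $\bar h^l=h^l-\mathbb E_{\mathcal D}h^l$. Call an input $x'$ *typical* if
$$\|V^1x'\|\le3s_1\sqrt m,\qquad|\langle v^l_j,\bar h^{l-1}(x')\rangle|\le4s_l\sqrt\Lambda\,\|\bar h^{l-1}(x')\|\quad\text{for all }j,l.$$
Each $V^l$ is independent of $\bar h^{l-1}$. So a fixed input is atypical with probability at most $e^{-2m}+2Lme^{-8\Lambda}\le e^{-4\Lambda}$. Discard the event that $x$ or a batch input is atypical. By Markov's inequality, we may also discard the event that atypical inputs have $\mathcal D$-mass above $e^{-2\Lambda}$.

Since $\|\mathbb E_{\mathcal D}h^l\|\le\sqrt m$, (G1) gives for $l\ge2$
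$$\|z^l(x')\|\le3\kappa\|\bar h^{l-1}(x')\|\le3\kappa\big(\|z^{l-1}(x')\|+\sqrt m\big).$$
Also $\|z^1(x')\|\le\kappa\|V^1x'\|/s_1$. Thus every input has $\|z^l(x')\|\le R\sqrt{md}$, and typical inputs have
$$\|z^l(x')\|\le(6\kappa)^l\sqrt m,\qquad|z^l_j(x')|\le8\kappa(6\kappa)^{l-1}\sqrt\Lambda\le\rho .$$
If $P=\mathcal D$, only the inner products with $a_0$ remain; see the last step.

**Batch moments.** Condition on $\theta_0$, and truncate $z^l_j$ and $(z^l_j)^2$ to typical inputs. Each truncated variable is bounded by $\rho^2$ and has second moment at most $\rho^2$. Truncation changes its mean by at most $R^2md\,e^{-2\Lambda}\le\rho^2/B$, and changes nothing on the batch. By Bernstein's inequality, a union bound, and $B\ge\rho^2\Lambda$, we may discard one event and obtain (4) for all $z^l_j$, with $\Delta=C\rho\sqrt{\Lambda/B}$. Condition (3) ensures that
$$6\rho\Delta(37\kappa)^{L-1}\le D.\tag{6}$$

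**Propagation through the layers.** Let $E_l=\|\tilde h^l-h^l\|_*/\sqrt m$, so $E_0=0$. Condition on $(x,P)$ and the layers below $l$. The map $v\mapsto\|\langle v,\tilde h^{l-1}-h^{l-1}\rangle\|_*$ is $\sqrt mE_{l-1}$-Lipschitz, and its mean at $v=v^l_j$ is at most $s_l\sqrt mE_{l-1}$. After discarding one more event, we have for all $j,l$
$$\|\tilde\psi^l_j-\psi^l_j\|_*\le4\kappa\nu_l\sqrt\Lambda\,E_{l-1},\qquad\|\tilde\psi^l-\psi^l\|_*\le3\kappa\nu_l\sqrt m\,E_{l-1}.\tag{7}$$
The second inequality comes from (G1).

We claim $E_l\le6\rho\Delta(37\kappa)^{l-1}$. Assume this for $l-1$. By (6), the first bound in (7) is at most $\nu_l/24$. Both parts of Lemma A.1 then give
$$N_P(\tilde\psi^l_j)\ge\nu_l/2,\qquad\|\tilde z^l_j-\mathrm{BN}_P\psi^l_j\|_*\le12\|\tilde\psi^l_j-\psi^l_j\|_*/\nu_l\le1/2 .$$
Since $|\mathrm{BN}_P\psi_j^l(x)|\le3\rho/2$, this proves (G3) for layer $l$. Summing squares over $j$ and using the second bound in (7) gives $E_l\le36\kappa E_{l-1}+6\rho\Delta$. The claim follows, and so $E_L\le D$.

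**The output layer.** The vector $a_0$ is independent of $(\theta_0,x,P)$. The inner products in (G2) and (G4) are therefore conditionally Gaussian, with standard deviations at most $R$ and $D$. Discard the event that either exceeds $4\sqrt\Lambda$ standard deviations in absolute value. This finishes the proof, because $4R\sqrt\Lambda\le H$ and $4D\sqrt\Lambda\le1/4$. ∎

## C FROM LOSS DERIVATIVES TO TEST ERROR

Since $g\le e^{-p}$, we have $g\,(p-\ln t)\le1/t$ for every $p$. Hence
$$\operatorname{avg}_k(gp)\le\bar g_k\ln t+1/t.\tag{8}$$

For independent uniform signs $\varepsilon_i$, let
$$\mathfrak R_n(\mathcal H)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{F\in\mathcal H}\Big|\frac1n\sum_i\varepsilon_iF(x_i)\Big|.$$
Fix a smooth $\varphi$ with $\mathbf 1[p\le1]\le\varphi(p)\le\mathbf 1[p\le2]$. We use Theorem 1 of Srebro et al. (2010), combined with the AM–GM inequality. It gives, with probability at least $1-\delta$ over an i.i.d. sample of size $n$, for all $F\in\mathcal H$,
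$$\mathbb E\varphi(yF(x))\le\frac2n\sum_i\varphi(y_iF(x_i))+C\Gamma,\qquad\Gamma:=\mathfrak R_n(\mathcal H)^2\ln^3(2n)+\frac{\ln(1/\delta)}n.\tag{9}$$

**Lemma C.1.** Let $\mathcal H$ be determined by $W_0$, and let the function $F_k$ be determined by $W_0,S_0,\dots,S_{k-1}$. Outside an event of probability $2\delta$, the following holds. If $|f(x;W_k,P_k)-F_k(x)|\le1$ on $S_k$ for all $k<t$, then in one-pass training
$$\frac1t\sum_{k<t}\Pr_{\mathcal D}[yF_k(x)\le1]\le C\,\frac{G_t+\ln(1/\delta)}t .$$
In multi-pass training the same holds with $C\Gamma$ added, provided all $F_k\in\mathcal H$.

*Proof.* Let $Y_k=\operatorname{avg}_k\mathbf 1[yF_k(x)\le2]$. Let $\mu_k$ be its conditional mean given the past, which in the multi-pass case includes the whole sample. Since $Y_k\in[0,1]$, convexity bounds the conditional mean of $e^{-Y_k}$ by $e^{-\mu_k/2}$. Markov's inequality for the resulting supermartingale gives, with probability at least $1-\delta$,
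$$\sum_{k<t}\mu_k\le2\sum_{k<t}Y_k+2\ln(1/\delta).$$
Under the hypothesis, $yF_k(x)\le2$ implies $p\le3$, so $Y_k\le(1+e^3)\bar g_k$. In one-pass training, $\mu_k=\Pr_{\mathcal D}[yF_k(x)\le2]$. In multi-pass training, $\mu_k$ is the corresponding sample frequency, and we apply (9). ∎

## D STOCHASTIC GRADIENT DESCENT AND GRADIENT DESCENT

*Proof of Theorems 2.1 and 2.2.* In both sampling schemes, each $S_k$ is marginally an i.i.d. sample independent of $W_0$. By the assumptions, Lemma B.1, a union bound and Markov's inequality, the following hold with probability at least $1-5\delta$.

- Every $(x,y)\in S_k$ with $k<t$ has $y\langle u,\phi(x)\rangle\ge\gamma\sqrt m$, and $(x,P_k)$ is good.
- $\sum_{k<t}\Pr_{x\sim\mathcal D}[(x,P_k)\text{ or }(x,\mathcal D)\text{ is not good}]\le1$.

**Trapping the iterates.** Put $w_k=a_k-a_0$. We show by induction that, for $k\le t$,
$$G_k\le\frac{48R^2}{\gamma^2},\qquad\|w_k\|\le\frac{24H}{\gamma\sqrt m}\le1,\qquad\|\theta_k-\theta_0\|\le\frac1K.\tag{10}$$
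Assume (10) at all steps $i<k$. For an example in $S_i$, let $h$ be its last hidden layer under $(\theta_i,P_i)$. Lemma A.2 and (G4) give $\|h-\phi(x)\|\le D\sqrt m+1/10\le\gamma\sqrt m/2$. Together with (G1), (G2) and (G4), this yields
$$y\langle u,h\rangle\ge\gamma\sqrt m/2,\qquad\|h\|\le2R\sqrt m,\qquad|\langle a_0,h\rangle|\le H+\tfrac14+\tfrac15\le2H.$$

The update is $w_{i+1}=w_i+\eta\operatorname{avg}_i(gyh)$, so $\langle u,w_k\rangle\ge\eta\gamma\sqrt m\,G_k/2$. Also $y\langle w_i,h\rangle\le p+2H$. By (8), $\ln t\le H$ and $\eta R^2m=H$,
$$\|w_{i+1}\|^2-\|w_i\|^2\le2\eta(3H\bar g_i+1/t)+4\eta^2R^2m\,\bar g_i=\eta(10H\bar g_i+2/t).$$
Therefore
$$\eta^2\gamma^2mG_k^2/4\le\|w_k\|^2\le12\eta H\max\{G_k,1\},$$
which gives the first two claims of (10). For the third, Lemma A.2 and (5) give
$$\|\theta_k-\theta_0\|\le\frac{\eta G_kK}{10}\max_{i<k}\|a_i\|\le\frac{4.8HK}{\gamma^2m}\Big(2\alpha+\frac{24H}{\gamma\sqrt m}\Big)\le\frac1K .$$

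**Test error.** Let $F_k(x)=\langle a_k,\phi(x)\rangle$ if (G2) holds at $x$, and $F_k(x)=0$ otherwise. For any good pair $(x,P)$, let $h^L$ be computed with $(\theta_k,P)$. Evaluating all features at $x$,
$$|f(x;W_k,P)-F_k(x)|\le\|a_k\|\|h^L-\tilde h^L\|+|\langle a_0,\tilde h^L-\phi\rangle|+\|w_k\|\|\tilde h^L-\phi\|\le0.3+0.25+0.24<1 .$$
Hence the hypothesis of Lemma C.1 holds, and
$$\mathcal E\le\frac1t+\frac1t\sum_{k<t}\Pr[yF_k(x)\le1].$$
That lemma and (10) prove Theorem 2.1.

For Theorem 2.2, let $\mathcal H$ consist of all functions of the same form with $\|a-a_0\|\le24H/(\gamma\sqrt m)$. Each is a fixed function bounded by $H$, plus a linear function of features of norm at most $R\sqrt m$. So $\mathfrak R_n(\mathcal H)\le(H+24HR/\gamma)/\sqrt n$. Since $HR=4R^2\Lambda$, Lemma C.1 finishes the proof. ∎

## E THE GLOBAL MARGIN

*Proof of Theorem 2.3.* In part 2, set $\varrho=\rho_*$. In both parts $\varrho\ge1$ and $\beta:=4\eta\varrho^2/\gamma_*\le1/4$. Write
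$$z(x;v,P)=\mathrm{BN}_P\langle v,\cdot\rangle(x),\qquad U_j=a_j^2+c_j^2,\qquad Z=\sum_jU_j .$$
If $\epsilon=0$, the gradient in $v_j$ is orthogonal to $v_j$, so no row ever vanishes. For every $v$ we have $|z(x;v,\mathcal D)|\le\rho_*$.

Absorb the sign of $c_i^*$ into $v^*_i$. Put $\phi_i^*(x)=\sigma(z(x;v_i^*,\mathcal D))$ and $q_i=a_i^*|c_i^*|/(\|a^*\|\|c^*\|)$. Then
$$\|q\|_1\le1,\qquad y\sum_iq_i\phi^*_i(x)\ge\gamma_* .\tag{11}$$

**Initialization.** Let $\tau=\gamma_*\lambda/256$ and $\omega=(\tau/9)^d$. Let $T_i$ be the set of neurons that initially satisfy $\|v_j-v_i^*\|\le\tau$ and $|a_j|\le c_j/2$.

The ball of radius $\tau$ around $v_i^*$ contains a cube of side $2\tau/\sqrt d$, on which the Gaussian density is at least $(d/2\pi)^{d/2}e^{-25d/32}$. So the ball has probability at least $(\tau/3)^d$. The condition on $a_j$ has probability at least $1/3$. Thus each neuron lies in $T_i$ with probability at least $\omega$. Chernoff bounds and $m\ge e^{CQ}$ give, with probability at least $1-2\delta$,
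$$|T_i|\ge\omega m/2\quad\text{for all }i,\qquad Z_0\le5 .$$

**Batches.** We claim that, with probability at least $1-\delta$, every $(x,y)\in S_k$ with $k<t$ satisfies
$$\sum_jU_j\,z(x;v_j,P_k)^2\le4\varrho^2Z,\qquad\max_i\phi^*_i(x)\le\varrho,\tag{12}$$
with the parameters taken at step $k$.

In part 1, set $\Delta=0$. The claim is immediate if $\varrho=\rho_*$. In the subgaussian case, $x$ is independent of $W_k$, so Jensen's inequality gives
$$\mathbb E_x\exp\Big(\sum_j\frac{U_j}Z\,\frac{z(x;v_j,\mathcal D)^2}{\varsigma^2}\Big)\le2 .$$
Likewise $\mathbb E\exp(\phi_i^*(x)^2/\varsigma^2)\le2$. Now apply Markov's inequality to these $(J+1)Bt$ quantities.

In part 2, let $\hat x=\Sigma^{-1/2}x$. Apply McDiarmid's inequality to $\|\mathbb E_{P_k}\hat x\|$ and to the Frobenius norm of $\mathbb E_{P_k}\hat x\hat x^\top-I$. Both have mean at most $\rho_*^2/\sqrt B$. So with probability at least $1-\delta$, both are at most
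$$\Delta:=C\rho_*^2\sqrt{\ln(2t/\delta)/B}$$
for all $k<t$. Then (4) holds for every row $v$ simultaneously, and the batch size ensures $6\rho_*\Delta\le\gamma_*/8$.

In both parts, Lemma A.1 with $\rho=\rho_*$ now gives, for all $x$, $v$ and $k<t$,
$$|z(x;v,P_k)-z(x;v,\mathcal D)|\le6\rho_*\Delta,\qquad|z(x;v,P_k)|\le\tfrac32\rho_*,\qquad N_{P_k}\ge\tfrac34N_{\mathcal D}.\tag{13}$$
This proves (12) in part 2.

Let $P\in\{\mathcal D,P_k\}$ have mean $\mu_P$ and covariance $\Sigma_P\preceq I$. We have
$$\nabla_vz=\frac{x-\mu_P-z\,\Sigma_Pv/N_P}{N_P},\qquad\|\Sigma_Pv\|\le N_P .$$
So (13) gives
$$\|\nabla_vz(x;v,P)\|\le16/\lambda\qquad\text{whenever }\|v\|\ge1/2.\tag{14}$$

**Upper bound on the mass.** Let $\Theta_k=\eta\gamma_*G_k$. Homogeneity gives $\langle a,\partial_af\rangle=\langle c,\partial_cf\rangle=f$, and (12) gives $\|\partial_{(a,c)}f\|^2\le4\varrho^2Z$. Expanding the square and using (8),
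$$Z_{k+1}\le(1+4\eta^2\varrho^2\bar g_k)Z_k+4\eta(\bar g_k\ln t+1/t).$$
Hence, for $k\le t$,
$$Z_k\le6(1+\Theta_k)\,e^{\beta\Theta_k}\ln(et)/\gamma_* .\tag{15}$$

**Lower bound on the mass.** We prove by induction that every neuron in $\bigcup_iT_i$ keeps $c_j>|a_j|$ and stays within $\tau$ of its initial row. Assume this at all steps $k'<k$.

For $j\in T_i$, (13) and (14) give, at step $k'$,
$$|\sigma(z(x;v_j,P_{k'}))-\phi_i^*(x)|\le32\tau/\lambda+6\rho_*\Delta\le\gamma_*/4 .$$
Put $\xi_j=\operatorname{avg}_{k'}\big(gy\,\sigma(z(x;v_j,P_{k'}))\big)$. Since $c_j>0$, the update is exactly
$$c_j\pm a_j\ \longleftarrow\ (c_j\pm a_j)(1\pm\eta\xi_j).$$
By (12), $|\eta\xi_j|\le2\eta\varrho\bar g_{k'}\le1/2$, so $c_j>|a_j|$ is preserved. Using $|\ln(1+r)-r|\le r^2$ for $|r|\le1/2$, we also get
$$\big|\ln(1\pm\eta\xi_j)\mp\eta\operatorname{avg}_{k'}(gy\phi^*_i)\big|\le\eta\gamma_*\bar g_{k'}/4+4\eta^2\varrho^2\bar g_{k'}\le\eta\gamma_*\bar g_{k'}/2 .$$

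Sum over $k'<k$, and let $X_i=\eta\sum_{k'<k}\operatorname{avg}_{k'}(gy\phi_i^*)$. Initially $(c_j\pm a_j)^2\in[\frac1{4m},\frac9{4m}]$, and $U_j$ is the mean of these two squares. So at step $k$,
$$\frac1{8m}e^{2|X_i|-\Theta_k}\le U_j\le\frac9{4m}e^{2|X_i|+\Theta_k}\qquad(j\in T_i).$$
Summing over $T_i$ gives $Z_k\ge\frac\omega{16}e^{2|X_i|-\Theta_k}$ for every $i$. By (11), $\max_i|X_i|\ge\Theta_k$. Therefore
$$Z_k\ge\frac\omega{16}e^{\Theta_k},\qquad U_j\le\frac{36Z_ke^{2\Theta_k}}{\omega m}\quad\text{for }j\in\textstyle\bigcup_iT_i.\tag{16}$$

**Closing the induction.** Combine (15) and (16), using $\beta\le1/4$ and $1+\Theta\le4e^{\Theta/4}$:
$$\Theta_k\le2\ln\frac{384\ln(et)}{\omega\gamma_*}\le CQ.\tag{17}$$
Substituting back into (15) and (16), every neuron in $\bigcup_iT_i$ has $U_j\le e^{CQ}/m$ at all steps up to $k$. By (14) and $|a_jc_j|\le U_j/2$, its row has moved by at most
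$$\frac{8\eta G_k}\lambda\cdot\frac{e^{CQ}}m=\frac{8\Theta_ke^{CQ}}{\gamma_*\lambda m}.$$
This is at most $\tau$ once the constant in the width condition is large enough. The induction is complete, and (17) yields
$$G_t\le CQ/(\eta\gamma_*).$$

**Test error.** Take $F_k=f(\cdot\,;W_k,\mathcal D)$. Part 1 follows directly from Lemma C.1.

In part 2, $\beta=1/(4Q)$, so (15) and (17) give $Z_k\le\bar Z:=CQ\ln(et)/\gamma_*$. By (13) and the batch size condition, every $x$ satisfies
$$|f(x;W_k,P_k)-F_k(x)|\le3\bar Z\rho_*\Delta\le1 .$$
Let $\mathcal H$ be $\bar Z$ times the symmetric convex hull of $\{x\mapsto\sigma(\langle w,\hat x\rangle):\|w\|\le1\}$. It contains every $F_k$, and the contraction inequality gives $\mathfrak R_n(\mathcal H)\le2\bar Z\rho_*/\sqrt n$. Lemma C.1 finishes the proof. ∎

## F MARGIN COMPUTATIONS AND LOWER BOUNDS

*Proof of Proposition 1.4.* 1. Here $\Sigma=\operatorname{diag}(4^{-i}/d)$, which gives $\lambda$ and $\rho_*$. For $v$ proportional to $(2,4,\dots,2^d)$, we have $z(x;v,\mathcal D)=y$. Two copies of this row with $a^*=c^*=(1,-1)$ give $yf=1$ and $\|a^*\|\|c^*\|=2$. On the other hand, every coordinate of $\phi(2^{-d}e_d)$ is at most $2^{1-d}\epsilon_N$.

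2. Here $\Sigma=I/d$, and the Gaussian bound on even moments of Rademacher sums gives $\varsigma=2$. Use one row $\zeta/\sqrt r$ for each $\zeta\in\{\pm1\}^I$, with $c^*_\zeta=1$ and $a^*_\zeta=\prod_i\zeta_i$. Substituting $\zeta_i\mapsto\zeta_i\operatorname{sgn}x_i$ gives
$$\frac{yf}{\|a^*\|\|c^*\|}=\frac{2^{-r}}{\sqrt r}\sum_{i=0}^r(-1)^i\binom ri\sigma(r-2i)=\pm\frac{2^{1-r}}{\sqrt r}\binom{r-2}{r/2-1}.$$
The last step holds because the second difference of $i\mapsto\sigma(r-2i)$ is $2$ at $r/2$ and zero elsewhere. The sign does not depend on $x$, so it can be absorbed into $a^*$. Since $\binom{r-2}{r/2-1}\ge2^{r-2}/\sqrt{2r}$, the margin is at least $1/(3r)$.

Finally, $m\gamma_0^2\le\|\mathbb E\,y\phi(x)\|^2$. The parities are orthonormal, so Bessel's inequality bounds the sum of the right side over $I$ by $\mathbb E\|\phi(x)\|^2\le m$. ∎

*Proof of Proposition 2.4.* First let $\mathcal D$ be finitely supported, with $y\langle w,x\rangle\ge5\gamma$ for a unit vector $w$. Put $u_j'=N_{\mathcal D}(\psi^1_j)\langle v_j,w\rangle/s_1^2$. Gaussian moments give
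$$\mathbb E\,u_j'\phi_j(x)=\langle w,x\rangle/2,\qquad\mathbb E(u_j')^2=\operatorname{tr}\Sigma+2w^\top\Sigma w+1\le4 .$$
By the law of large numbers, $u=u'/\|u'\|$ satisfies Assumption 1.2 for all large $m$. Both constructions below are of this kind.

1. This is the classical construction with rare points. Give each of $\pm e_2,\dots,\pm e_d$ mass $1/(2n)$, and split the rest equally between $\pm e_1$. Label $\pm e_i$ by $\pm\zeta_i$ for uniform random signs $\zeta_i$, and take $w=\zeta/\sqrt d$.

Each rare pair is unseen with probability $(1-1/n)^n\ge1/4$, and its labels are then independent of the sample. The error on the rare points thus lies in $[0,M]$, where $M=(d-1)/n$, and has mean at least $M/8$. So it is at least $M/16\ge1/(800\gamma^2n)$ with probability at least $1/15$. Some fixed $\zeta$ attains this probability.

2. Let $x$ be uniform on $\{\pm1,\pm5\gamma\}$, with $y=\operatorname{sgn}x$. The batch mean satisfies $\mathbb E\mu_P^2\ge1/(2B)\ge2(5\gamma)^2$ and $\mathbb E\mu_P^4\le3(\mathbb E\mu_P^2)^2$. By the Paley–Zygmund inequality, $|\mu_P|>5\gamma$ with probability at least $1/12$.

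For every $W$, the sign of $f(x;W,P)$ depends only on the sign of $x-\mu_P$. On this event, the points $\pm5\gamma$ therefore receive the same sign. One of them is misclassified, and it has mass $1/4$. ∎
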